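# Nonsense Topology: the Persistence Diagrams of Independent Random Walks End at 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence diagrams of windowed correlation matrices are used to monitor the dependence between the channels of a time series. We study what they show when the channels are independent but slowly varying. For $D$ Gaussian random walks, or autoregressive series close to a unit root, the last bar dies at $1/2+o(1)$ in every fixed homology order. The number of bars alive at a scale $\alpha<1/2$ is $D^{(1-2\alpha)/(1-\alpha)+o(1)}$, again in every order, and polynomially many of them have length bounded away from zero. These spurious loops and cavities appear when a window contains far fewer than $\log D$ relaxation times, and vanish when it contains far more.

## 1 Introduction

The dependence structure of a multivariate time series is often summarized by the topology of its correlation network. The TADA procedure of Chazal, Levrard and Royer (2024) is a recent example. It weights each pair of channels by one minus their correlation over a window, computes the Vietoris–Rips persistence diagrams of this weighted graph, and turns them into an anomaly score. Its guarantees cover mixing series, its running illustration is an AR(1) process, and its features of order one are read as cycles of dependence.

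The question addressed here is which diagrams arise when there is no dependence at all. If the channels decorrelate quickly within a window, all correlations are small and the diagrams are trivial. But a mixing series may be slow on the scale of one window, and independent slow series display the "nonsense correlations" of Yule (1926). How much topology do these correlations create, and how long does it live?

The correlation of two independent random walks has a non-degenerate limit (Phillips, 1986), whose variance was computed by Ernst, Shepp and Wyner (2017). Recent work gives exact laws for two and three walks (arXiv:2612.27038) and treats nonlinear coefficients (Zhu and Xie, 2026). For many walks, spurious principal components were analysed by Onatski and Wang (2021). The closest work to ours is by Pal, Seligman and Escobar (2018), who simulated thresholded correlation graphs of random walks and observed their loss of connectivity. Topological noise has been studied for Euclidean samples of fixed dimension (Bobrowski, Kahle and Skraba, 2017; Bobrowski and Skraba, 2026), and for a fixed number of points under isotropic noise of growing dimension (Hiraoka et al., 2024). To our knowledge, even the limiting connectivity threshold for random walks was unknown.

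We proceed in three steps. First, we show that the correlations available in a large sample are described by a Sobolev ellipsoid. Second, we estimate the probability that a clique of channels cannot be extended. Third, we prove that such cliques account for the homology, on the exponential scale.

### 1.1 Contributions

- We find the scale at which homology disappears. It equals $1/2$ in every fixed order and over every field. Above it, the homotopy groups of fixed order vanish too.
- We compute the growth exponent of every Betti number below that scale. It does not depend on the order.
- We show that $\log D$ relaxation times per window is the critical order of magnitude for this phenomenon.

### 1.2 Organization of the paper

Section 2 introduces the model and the objects used to study it. Section 3 states the results, Section 4 gives their consequences for monitoring, and Section 5 lists what remains open. All proofs are gathered in Section 6.

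## 2 Methodology

### 2.1 From independent channels to persistence diagrams

We observe $D$ independent copies $Y_1,\dots,Y_D$ of the series
$$Y(t)=\phi\,Y(t-1)+\epsilon(t),\qquad t=1,\dots,\Delta,$$
with independent standard Gaussian innovations and $\phi\in[0,1]$. The series is stationary if $\phi<1$, and is a random walk with arbitrary starting point if $\phi=1$.

A set of channels is a simplex of $\mathrm{VR}_\alpha$ if all its pairs satisfy $1-\operatorname{Cor}(Y_i,Y_j)\le\alpha$, where $\operatorname{Cor}$ is the empirical correlation. We also write $\mathcal V(\rho)=\mathrm{VR}_{1-\rho}$. Homology is reduced, with coefficients in any field. We let $\beta_p(\alpha,\alpha')$ be the rank of $H_p(\mathrm{VR}_\alpha)\to H_p(\mathrm{VR}_{\alpha'})$, which counts the bars of order $p$ containing $[\alpha,\alpha']$, and we put $\beta_p(\alpha)=\beta_p(\alpha,\alpha)$.

Limits are taken along any sequence of triples $(D,\Delta,\phi)$ with $D\to\infty$, and "w.h.p." means with probability tending to one. Put $L=\log D$. The channels are *slow* if
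$$\Delta/L\to\infty\qquad\text{and}\qquad(1-\phi)\Delta/L\to0.\tag{S}$$
Here $(1-\phi)\Delta$ is the number of relaxation times in a window. Condition (S) is assumed in every numbered statement except Proposition 3.

### 2.2 Spectral coordinates

The precision form of a centred channel, at a vector $z$ with zero sum, is the minimum over $y\in z+\mathbb R\mathbf 1$ of
$$\phi\sum_t(y_{t+1}-y_t)^2+(1-\phi)^2\|y\|^2+\phi(1-\phi)(y_1^2+y_\Delta^2).$$
Let $\lambda_1\le\dots\le\lambda_{\Delta-1}$ be its eigenvalues. The last term has rank at most two, so the Courant–Fischer formula gives
$$4\phi\sin^2\frac{k\pi}{2\Delta}\le\lambda_k\le4\phi\sin^2\frac{(k+2)\pi}{2\Delta}+(1-\phi)^2,$$
where the upper bound holds for $k\le\Delta-3$. Set $x_k=\Delta\sqrt{\lambda_k}/L$. Under (S),
$$x_k\ge k/L\ \text{ for large }D,\qquad x_{\lceil sL\rceil}\to\pi s\ \text{ for every }s>0.\tag{1}$$
After an orthogonal change of basis and a rescaling, the centred channels become
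$$X_i=\Big(\frac{\xi_{ik}}{\sqrt L\,x_k}\Big)_{1\le k<\Delta},$$
with independent standard Gaussian $\xi_{ik}$. Writing $u_i=X_i/\|X_i\|$, we have $\operatorname{Cor}(Y_i,Y_j)=\langle u_i,u_j\rangle$.

### 2.3 Anchored simplices

Let $h(x)=4/(4+x^2)$, acting on vectors by $(hv)_k=h(x_k)v_k$. Define
$$R(f)=\frac14\sum_kx_k^2f_k^2,\qquad\mathcal E=\{f:\|f\|^2+R(f)\le1\},\qquad|v|_h=\langle v,hv\rangle^{1/2}.$$
Thus $R$ measures roughness, and $|v|_h=\max_{f\in\mathcal E}\langle f,v\rangle$. For a set $\sigma$ of channels, the minimax theorem allows us to put
$$\tau(\sigma)=\max_{f\in\mathcal E}\ \min_{i\in\sigma}\ \langle f,u_i\rangle=\min\big\{|y|_h:\ y\in\operatorname{conv}(u_i:i\in\sigma)\big\}.\tag{2}$$

**Definition 1.** For $\eta>0$, a simplex $\sigma\in\mathcal V(\rho)$ is *$\eta$-anchored* if some $f\in\mathcal E$, called an anchor, satisfies
$$R(f)\le1-\rho-\eta\qquad\text{and}\qquad\langle f,u_i\rangle\ge\rho+\eta\quad\text{for all }i\in\sigma.$$
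These simplices form a subcomplex $\mathcal A_\eta(\rho)$ of $\mathcal V(\rho)$.

The second inequality will provide common neighbours of $\sigma$. The first will let us choose them adjacent to one another.

## 3 Theoretical results

### 3.1 Diagrams of slow channels

**Theorem 2.** *Fix an order $p\ge0$ and $\varepsilon>0$, and let $\gamma(\alpha)=\dfrac{1-2\alpha}{1-\alpha}$.*

1. *W.h.p., $\mathrm{VR}_\alpha$ is $p$-connected simultaneously for all $\alpha\ge\frac12+\varepsilon$.*
2. *For every $\alpha\in(0,\frac12)$ there is $\ell>0$ such that, w.h.p.,*
$$D^{\gamma(\alpha)-\varepsilon}\le\beta_p(\alpha-\ell,\alpha+\ell)\le\beta_p(\alpha)\le D^{\gamma(\alpha)+\varepsilon}.$$

*In particular, the last death time of order $p$ tends to $1/2$ in probability. So does $\min_i\max_{j\ne i}\operatorname{Cor}(Y_i,Y_j)$.*

For instance, the complex at correlation level $2/3$ has $D^{1/2+o(1)}$ components, $D^{1/2+o(1)}$ independent loops, and $D^{1/2+o(1)}$ independent cavities of each fixed dimension.

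That maximal faces govern the vanishing of homology is a principle due to Linial and Meshulam (2006) and Kahle (2014). In the Erdős–Rényi clique complex, however, each order has its own threshold, at an edge probability of order $(\log D/D)^{1/(p+1)}$ for rational coefficients. Here all orders share one threshold and one exponent.

### 3.2 Diagrams of fast channels

The following elementary statement shows that $\log D$ is the right scale in (S).

**Proposition 3.** *If $(1-\phi)\Delta/\log D\to\infty$, then $\max_{i\neq j}|\operatorname{Cor}(Y_i,Y_j)|\to0$ in probability. Hence all deaths, and all births in positive order, tend uniformly to $1$.*

### 3.3 The geometry behind Theorem 2

The first ingredient is that the sample, tested against a bounded number of directions, looks like $\mathcal E$.

**Proposition 4.** *Fix $\delta>0$ and $N\ge1$. There is $M=M(\delta)$ such that the following hold w.h.p.*

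*(a) For all $f\in\mathcal E$ and all $v_1,\dots,v_N$ in the unit ball, more than $N$ channels $i$ satisfy $\max_j|\langle u_i-f,v_j\rangle|\le\delta$.*

*(b) The average of the $u_i$ over any $M$ distinct channels lies within distance $\delta$ of $\mathcal E$.*

This is a self-normalized relative of the Strassen-type theorems for Gaussian samples (Goodman, 1988). The balance between a shift and a small ball on which it rests goes back to de Acosta (1983).

By (a), a simplex of $\mathcal V(\rho)$ can be extended unless $\tau(\sigma)\le\rho+o(1)$. Our central estimate bounds the probability of this exception.

**Theorem 5.** *For $m\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$, there is $\delta>0$ such that, for $\sigma=\{1,\dots,m\}$ and large $D$,*
$$\mathbb P\big(\sigma\in\mathcal V(\rho-\delta),\ \tau(\sigma)\le\rho+\delta\big)\le D^{-(m-2+1/\rho)+\varepsilon}.$$

There are about $D^m$ candidate simplices, so $m$ cancels and the exponent $2-1/\rho=\gamma(1-\rho)$ remains. Because this holds for every $m$, all but about $D^{2-1/\rho}$ simplices extend to large cliques. Averaging such a clique produces an anchor.

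**Proposition 6.** *Fix $m\ge1$, $\rho_0\in[-1,1)$ and $\varepsilon>0$. There is $\eta>0$ such that the following holds w.h.p., for all $\rho$ with $|\rho-\rho_0|\le\eta$. The number of simplices of $\mathcal V(\rho)$ with $m$ vertices that are not $\eta$-anchored is at most $D^{2-1/\rho_0+\varepsilon}$ if $\rho_0>0$, and is zero if $\rho_0\le0$.*

Finally, anchored simplices carry no topology.

**Proposition 7.** *Fix $p\ge0$ and $\eta\in(0,1]$. W.h.p., for all $\rho$, the inclusion of the $p$-skeleton of $\mathcal A_\eta(\rho)$ into $\mathcal A_{\eta/2^{p+1}}(\rho)$ is null-homotopic.*

Deducing connectivity from an extension property is a familiar idea (Kahle, 2009; Even-Zohar, Farber and Mead, 2022). Those arguments require every small set of vertices to have a common neighbour, which fails here even for pairs. We use the convexity of the set of anchors instead.

## 4 Applications

The results have three asymptotic consequences for topological monitoring.

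- **Long loops are not evidence of dependence.** Under (S), the diagram of order one has polynomially many points at a fixed distance from the diagonal. The channels may nevertheless be independent, stationary and geometrically mixing.
- **A change of memory alone can move the whole diagram.** For fast channels, all $D-1$ deaths of order zero are close to $1$. For slow channels, all but $o(D)$ of them are close to $0$, since $\gamma(\alpha)<1$ for $\alpha>0$.
- **There is a parameter-free benchmark.** Rejecting the slow independent model when a bar of order at most $p$ outlives $1/2+\varepsilon$ has vanishing type I error. The same threshold serves for all $(\Delta,\phi)$ satisfying (S).

## 5 Conclusion

Independent slow channels produce persistent homology in every order, with a common endpoint and a common growth exponent. These statements are asymptotic in $\log D$, and we make no claim about their accuracy for a few dozen channels. We have not determined the largest length of a bar of positive order. The critical regime $(1-\phi)\Delta\asymp\log D$ and the case of non-Gaussian innovations also remain open.

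## 6 Proofs

Constants may depend on the fixed parameters of a statement, but not on $D$, which is taken large.

### 6.1 Probabilistic tools

Let $g$ be continuous on $(0,\infty)$, with $|g(x)|\le C\log(1+x^{-2})$. By (1) and dominated convergence,
$$\frac1L\sum_kg(x_k)\to\frac1\pi\int_0^\infty g(x)\,dx.\tag{3}$$
We combine this with the classical formulas, valid for $\lambda\in\mathbb C$ and $a>0$,
$$\frac1\pi\int_0^\infty\log\Big|1+\frac{\lambda^2}{x^2}\Big|\,dx=|\operatorname{Re}\lambda|,\qquad\frac1\pi\int_0^\infty\frac{dx}{x^2+a^2}=\frac1{2a}.\tag{4}$$
Let $\Pi_A$ be the projection on the coordinates with $x_k\le A$. Its rank is at most $AL$. In this subsection $X=X_1$ and $u=u_1$.

**Lemma 8.** *For every $K>0$ there is $C$ such that, for each fixed $A\ge2$, with probability at least $1-D^{-K}$,*
$$\|X\|^2\ge1/C,\qquad1-|u|_h^2\le C/\|X\|^2,\qquad\|u-\Pi_Au\|^2\le C/A.$$

**Proof.** We have $\mathbb E e^{-La^2\|X\|^2/2}=\prod_k(1+a^2/x_k^2)^{-1/2}=D^{-a/2+o(1)}$. Taking $a=1/(2c)$ gives $\mathbb P(\|X\|^2\le c)\le D^{-1/(8c)+o(1)}$.

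Next, let $T_A=L^{-1}\sum_k\xi_{1k}^2/(x_k^2+A^2)$. Since $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$, we get $\mathbb Ee^{LA^2T_A/4}\le D^{A/4+o(1)}$. Hence $\mathbb P(T_A\ge C'/A)\le D^{-A(C'-1)/4+o(1)}$. Take $c$ small and $C'$ large, and use $\|X\|^2-|X|_h^2=T_2$ and $\|X-\Pi_AX\|^2\le2T_A$. ∎

**Lemma 9.** *For every $\delta>0$ there is $c>0$ such that $\mathbb P(\langle u,v\rangle\ge|v|_h+\delta)\le D^{-1-c}$, uniformly over $\|v\|\le1$.*

**Proof.** We may assume that $r=|v|_h+\delta\le1$. Put $b=1+\delta/4$ and $h_b(x)=4b^2/(4b^2+x^2)\le b^2h(x)$. Then $\langle v,h_bv\rangle^{1/2}\le r-3\delta/4$. The probability is at most
$$\mathbb E\exp\Big(2b^2L\Big[\frac{\langle X,v\rangle^2}{r^2}-\|X\|^2\Big]\Big)=\Big(1-\frac{\langle v,h_bv\rangle}{r^2}\Big)^{-1/2}\prod_k\Big(1+\frac{4b^2}{x_k^2}\Big)^{-1/2}=D^{-b+o(1)}.\qquad∎$$

**Lemma 10.** *For $\delta\in(0,1)$ and $N\geq1$ there is $c>0$ such that, uniformly over $f\in\mathcal E$ and $v_1,\dots,v_N$ in the unit ball,*
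$$\mathbb P\big(\max_j|\langle u-f,v_j\rangle|\le\delta\big)\ge D^{-1+c}.$$

**Proof.** Put $g=(1-\delta/2)f$ and $E=1-\|g\|^2$, so that $0\le R(g)\le E-\delta/2$. Consider the law $\mathbb Q$ under which $X=g/(2\sqrt E)+W$, where the $W_k$ are independent $\mathcal N\big(0,\frac1{L(x_k^2+4)}\big)$.

Then $\|W\|^2\to1/4$ in probability, and $\operatorname{Var}\langle W,v\rangle\le1/(4L)$ for $\|v\|\le1$. Hence $\|X\|^2=1/(4E)+o(1)$ and $\langle u,v_j\rangle=\langle g,v_j\rangle+o(1)$ in probability, uniformly in $f$ and the $v_j$. The event $\Omega$ of the lemma therefore has $\mathbb Q(\Omega)\to1$. Moreover,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{LR(g)}{2E}+\frac12\sum_k\Big[\log\Big(1+\frac4{x_k^2}\Big)-\frac4{x_k^2+4}\Big]\le L\Big(1-\frac\delta4+o(1)\Big).$$
We conclude with the entropy inequality $\mathbb Q(\Omega)\log(1/\mathbb P(\Omega))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. ∎

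### 6.2 Proofs for Section 3

#### 6.2.1 Proof of Theorem 2

For the first assertion, apply Proposition 6 at each $\rho_0\in[-1,\frac12-\varepsilon]$ and for each $m\le p+1$. When $\rho_0>0$, choose its error term so small that the exponent is negative. By compactness, there is $\eta>0$ such that w.h.p. the $p$-skeleton of $\mathcal V(\rho)$ lies in $\mathcal A_\eta(\rho)$ for all $\rho$ in this interval. By Proposition 7, this skeleton is null-homotopic in $\mathcal V(\rho)$. Hence $\mathcal V(\rho)$ is $p$-connected.

Now let $\rho=1-\alpha\in(\frac12,1)$. The $p$-cycles supported in $\mathcal A_\eta(\rho)$ are boundaries, by Proposition 7. Their codimension among all $p$-cycles is at most the number of unanchored $p$-simplices. Proposition 6 thus gives the upper bound.

The lower bound rests on the following lemma, proved in Section 6.2.7.

**Lemma 11.** *For $\rho\in(\frac12,1)$, $p\ge0$ and $\varepsilon>0$, there are $\ell,\eta>0$ such that w.h.p. at least $D^{2-1/\rho-\varepsilon}$ simplices $\sigma\in\mathcal V(\rho+\ell)$ of dimension $p$ have the following properties:*

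1. *their nonempty proper faces lie in $\mathcal A_\eta(\rho+\ell)$;*
2. *$\tau(\sigma)<\rho$;*
3. *they are maximal simplices of $\mathcal V(\rho-\ell)$.*

We may assume that $\varepsilon<\gamma(\alpha)$, and we apply the lemma with $\varepsilon/2$. For $p=0$ these simplices are isolated vertices. This gives the lower bound and, together with the first assertion, the limit of $\min_i\max_{j\neq i}\operatorname{Cor}(Y_i,Y_j)$.

For $p\ge1$, property 1 and Proposition 7 provide a chain $T_\sigma$ of anchored simplices of $\mathcal V(\rho+\ell)$ with $\partial T_\sigma=\partial\sigma$. By property 2, none of the simplices supplied by the lemma occurs in any $T_\sigma$. By property 3, their indicator functions are cocycles of $\mathcal V(\rho-\ell)$. These cocycles pair with the cycles $\sigma-T_\sigma$ as the identity matrix. The cycles therefore remain independent in $H_p(\mathcal V(\rho-\ell))$. ∎

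#### 6.2.2 Proof of Proposition 3

Let $\Sigma$ be the covariance of a centred channel $Z_i$. We have $\|\Sigma\|\le(1-\phi)^{-2}$ and $\operatorname{tr}\Sigma\ge\Delta/(1-\phi^2)-(1-\phi)^{-2}$. Hence $d=\operatorname{tr}\Sigma/\|\Sigma\|$ is at least $(1-\phi)\Delta/2-1$, and $d/L\to\infty$.

The standard lower tail bound for Gaussian quadratic forms gives $\mathbb P(\|Z_i\|^2\le\frac12\operatorname{tr}\Sigma)\le e^{-d/16}$ (Laurent and Massart, 2000, Lemma 1). Given $Z_j$, the variable $\langle Z_i,Z_j/\|Z_j\|\rangle$ is centred Gaussian with variance at most $\|\Sigma\|$. A union bound shows that w.h.p. all squared correlations are at most $12L/d$. ∎

#### 6.2.3 Proof of Proposition 4

Assume $\delta<1$ and put $\delta'=\delta/6$. By Lemma 8, choose $A\ge2/\delta'$ such that w.h.p. $\|u_i-\Pi_Au_i\|\le\delta'$ for all $i$. Every $f\in\mathcal E$ also satisfies $\|f-\Pi_Af\|\le\delta'$. Take $\delta'$-nets of $\Pi_A\mathcal E\subset\mathcal E$ and of the unit ball of the range of $\Pi_A$. Each has at most $(3/\delta')^{AL}=D^{O(1)}$ points.

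(a) For net points $f,v_1,\dots,v_N$, the number of channels that succeed with accuracy $\delta'$ is binomial. Its mean is at least $D^c$, by Lemma 10, so it exceeds $N$ except with probability $e^{-D^c/8}$. A union bound covers all choices of net points. Projecting and rounding arbitrary $f,v_j$ adds an error of at most $5\delta'$.

(b) For $v$ in the net, Lemma 9 shows that the probability that $M_1$ channels satisfy $\langle u_i,v\rangle\ge|v|_h+\delta'$ is at most $D^{-cM_1}$. For a large constant $M_1$, w.h.p. this happens for no such $v$. An average $g$ over $M=\lceil M_1/\delta'\rceil$ channels then satisfies $\langle g,v\rangle\le|v|_h+2\delta'$ on the net. Hence $\langle g,v\rangle\le|v|_h+5\delta'$ on the whole unit ball. Since $|\cdot|_h$ is the support function of $\mathcal E$, we get $\operatorname{dist}(g,\mathcal E)\le5\delta'$. ∎

#### 6.2.4 Proof of Theorem 5

**Step 1: reduction to a compact set.** Apply Lemma 8 with $K=m+1/\rho$, choosing $A$ so that $C/A\le\rho(1-\rho)/16$. We may discard the event that its conclusions fail for one of the $m$ channels. We claim that, for small $\delta$, the norms $\|X_i\|$ are then bounded above on the event of the theorem.

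Let $y$ attain the minimum in (2), and fix $i$. Write $y=su_i+z$ with $z\perp u_i$. Both $s$ and $\|y\|^2$ are at least $\rho-\delta$. Put $e=(1-|u_i|_h^2)^{1/2}$. The triangle inequality for the norm $(\|\cdot\|^2-|\cdot|_h^2)^{1/2}$ gives
$$s^2+|z|_h^2\le|y|_h^2+3e\le(\rho+\delta)^2+3e.$$
Thus $|z|_h^2\le4\delta+3e$ and $\|z\|^2\ge\rho(1-\rho)-4\delta-3e$. On the other hand, the bound on the high frequencies gives
$$\|z\|^2\le(1+A^2/4)|z|_h^2+\rho(1-\rho)/4.$$
For small $\delta$, these inequalities bound $e$ away from zero. As $\|X_i\|^2\le C/e^2$, the claim follows.

Define
$$G_{ij}=\langle X_i,X_j\rangle,\quad H_{ij}=\langle X_i,hX_j\rangle,\quad\nu_i=\sqrt{G_{ii}},\quad\Gamma_{ij}=\frac{G_{ij}}{\nu_i\nu_j},\quad B_{ij}=\frac{H_{ij}}{\nu_i\nu_j}.$$
It remains to bound the probability that $(G,H)$ lies in the compact set
$$\mathcal K_\delta=\Big\{0\preceq H\preceq G,\ \ C_1^{-1}\le G_{ii}\le C_1,\ \ \Gamma_{ij}\ge\rho-\delta,\ \ \min_ww^TBw\le(\rho+\delta)^2\Big\}.$$
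Here $w$ ranges over probability vectors, and $C_1$ does not depend on $\delta$.

**Step 2: a family of Chernoff bounds.** For a real symmetric matrix $S$ and $b,c\in\mathbb R^m$, define the linear form
$$F(G,H)=\operatorname{tr}(S^2G)-4c^TGb+\|c\|^2\,b^THb+2c^T(S+2I)Hb.$$
We claim that, for every $\varepsilon'>0$,
$$\mathbb E\exp\Big(-\frac L2\big[F(G,H)+\varepsilon'\operatorname{tr}G\big]\Big)\le D^{-\frac12\operatorname{tr}S+o(1)}.\tag{5}$$
This is a spectral form of Girsanov's inequality for a linear drift. To prove it, let
$$\Phi(x)=\mathrm ixI+S+\frac2{2+\mathrm ix}\,cb^T.$$
Expanding gives $\operatorname{Re}(\Phi^*\Phi)=x^2I+N(x)$, where
$$N(x)=S^2-2(cb^T+bc^T)+h(x)\big[\|c\|^2bb^T+(S+2I)cb^T+bc^T(S+2I)\big].$$
We have $F(G,H)=\sum_kX_{\cdot k}^TN(x_k)X_{\cdot k}$. The left side of (5) is therefore $\exp(-\frac12\sum_kg(x_k))$, with
$$g(x)=\log\det\big(I+x^{-2}(N(x)+\varepsilon'I)\big).$$
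Since $N$ is bounded and $x^2I+N(x)\succeq0$, formula (3) applies to $g$. Concavity of $\log\det$ gives $\det\operatorname{Re}(\Phi^*\Phi)\ge|\det\Phi|^2$.

Now $(2+\mathrm ix)\det\Phi(x)$ is a monic real polynomial in $\mathrm ix$, of degree $m+1$, whose next coefficient is $\operatorname{tr}S+2$. Write it as $\prod_j(\mathrm ix+\mu_j)$. Its squared modulus is $\prod_j|x^2+\mu_j^2|$, so (4) yields
$$\frac1\pi\int_0^\infty g\ \ge\ \sum_j|\operatorname{Re}\mu_j|-2\ \ge\ \operatorname{tr}S.$$
This proves (5).

**Step 3: choice of the parameters.** We show that every $(G,H)\in\mathcal K_0$ admits $S,b,c$ with
$$\operatorname{tr}S-F(G,H)\ge2(m-2+1/\rho).\tag{6}$$
Let $w$ minimize $w^TBw$, with value $\tau^2\le\rho^2$. Optimality gives $(Bw)_i=\tau^2$ whenever $w_i>0$. For $\theta\ge2$, put
$$\theta_i=\begin{cases}\max\Big(\theta,\dfrac1{2(1-\rho)\nu_i^2}\Big)&\text{if }w_i>0,\\ \theta&\text{if }w_i=0,\end{cases}$$
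$$t_i=\theta_i\nu_i^2,\qquad T=\sum_it_i,\qquad\Theta=\sum_i\theta_it_i,\qquad r=\frac1\Theta\sum_i(\theta_i-\theta)t_i.$$
Thus $\theta T=(1-r)\Theta$. The number $r$ is continuous in $\theta$ and vanishes for large $\theta$. Fix the smallest $\theta\ge2$ for which $r\le1/(2\rho)$, and let $\kappa=1/\rho-2r\ge0$. Either $\theta=2$ or $\kappa=0$, and in both cases
$$\theta r+\kappa=\frac\theta{2\rho}.\tag{7}$$
Let $q_i=\theta_i\nu_i$, so that $\|q\|^2=\Theta$, and choose
$$S=\operatorname{diag}(\theta_i)-\frac{2\theta}\Theta\,qq^T,\qquad b_i=\frac{w_i}{\nu_i},\qquad c=\kappa q.$$

If $\theta_i>\theta$, then $w_i>0$ and $(1-\rho)t_i=\frac12$. Consequently
$$\operatorname{tr}S=(m-2)\theta+2(1-\rho)r\Theta.$$
Whenever $w_i>0$, we have $(\Gamma t)_i\ge(1-\rho)t_i+\rho T\ge\frac12+\rho T$. Hence
$$\operatorname{tr}(S^2G)=\Theta-\frac{4\theta}\Theta\sum_i(\theta_i-\theta)t_i(\Gamma t)_i\le\Theta-4\theta r\Big(\frac12+\rho T\Big),$$
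$$c^TGb=\kappa\sum_iw_i(\Gamma t)_i\ge\kappa\Big(\frac12+\rho T\Big).$$
If $\kappa>0$, then $\theta=2$ and $((S+2I)q)_i=(\theta_i-\theta)q_i$. So in all cases the two terms of $F$ involving $H$ add up to
$$\kappa(\kappa+2r)\Theta\tau^2=\kappa\Theta\tau^2/\rho\le(1-2\rho r)\Theta.$$
Summing these bounds and using (7), we obtain
$$F(G,H)\le\Theta-\frac\theta\rho-2(1-r)\Theta+(1-2\rho r)\Theta=2(1-\rho)r\Theta-\frac\theta\rho.$$
Therefore $\operatorname{tr}S-F(G,H)\ge\theta(m-2+1/\rho)$. Since $\theta\ge2$ and $m-2+1/\rho>0$, this proves (6).

**Step 4: covering.** By (6), each point of $\mathcal K_0$ lies in an open set of the form
$$\{F+\varepsilon'\operatorname{tr}G<\operatorname{tr}S-2(m-2+1/\rho)+\varepsilon\}.$$
By (5) and Markov's inequality, such a set has probability at most $D^{-(m-2+1/\rho)+\varepsilon/2+o(1)}$. Finitely many of them cover $\mathcal K_0$. They also cover $\mathcal K_\delta$ for small $\delta$, because these compact sets decrease to $\mathcal K_0$. ∎

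#### 6.2.5 Proof of Proposition 6

If $\rho_0<0$, take $f=0$ and $\eta=|\rho_0|/2$.

If $\rho_0=0$, choose $A$ such that w.h.p. $\|u_i-\Pi_Au_i\|^2\le1/(4m)$ for all $i$. For $\sigma\in\mathcal V(-\frac1{2m})$ with $m$ vertices, every $y$ in (2) has $\|y\|^2\ge1/(2m)$. Hence $\tau(\sigma)\ge c:=\sqrt{h(A)/(4m)}$. Half of a maximizer in (2) is then an anchor, with $\eta=\min(\frac1{2m},\frac c4)$.

Now let $\rho_0\in(0,1)$. We gain the necessary slack by extending simplices within a subsample. Choose $\zeta\in(0,1)$ with
$$\zeta(2-1/\rho_0)+m(1-\zeta)<2-1/\rho_0+\varepsilon/2,$$
and let $J$ consist of the first $D'=\lfloor D^\zeta\rfloor$ channels. The triple $(D',\Delta,\phi)$ satisfies (S). Denote its ellipsoid by $\mathcal E'$ and its function (2) by $\tau'$. Then
$$\mathcal E'\subset\{f:\|f\|^2+R(f)/\zeta^2\le1\}\subset\mathcal E.$$
We fix constants in the following order.

- $\delta_1\le1$ is given by Theorem 5 for $(m,\rho_0,\varepsilon/2)$.
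- $\lambda=(1-\zeta^2)(1-\rho_0)/4$ and $\delta_2=\lambda\delta_1/4$.
- $M=M(\delta_2)$ is given by Proposition 4 for the subsample $J$.
- $\delta_3$ is valid in Theorem 5, applied with $D'$, for all $(m+j,\rho_0,\varepsilon/4)$ with $0\le j<M$.
- $\eta=\min(\delta_2,\delta_3/2)$.

Call a set $\sigma$ of $m$ channels *exceptional* in either of two cases:

- $\sigma\in\mathcal V(\rho_0-\delta_1)$ and $\tau(\sigma)\le\rho_0+\delta_1$;
- adding $j$ channels of $J$ to $\sigma$, for some $0\le j<M$, gives a simplex $\sigma'\in\mathcal V(\rho_0-\delta_3)$ with $\tau'(\sigma')\le\rho_0+\delta_3$.

The expected number of exceptional sets is at most
$$D^{2-1/\rho_0+\varepsilon/2}+\sum_{j<M}D^m(D')^{j-(m+j-2+1/\rho_0)+\varepsilon/4}=o\big(D^{2-1/\rho_0+\varepsilon}\big).$$
It therefore suffices to anchor every non-exceptional $\sigma\in\mathcal V(\rho)$, for $|\rho-\rho_0|\le\eta$.

Any extension $\sigma'\in\mathcal V(\rho)$ of $\sigma$ by fewer than $M$ channels of $J$ has $\tau'(\sigma')>\rho+\delta_3/2$. Proposition 4(a) for $J$ extends it by one more. We thus reach a simplex of $\mathcal V(\rho)$ with $M$ added channels. The average $g$ of their unit vectors satisfies $\|g\|^2\ge\rho$, and $\langle g,u_i\rangle\ge\rho$ for $i\in\sigma$.

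By Proposition 4(b), some $f_1\in\mathcal E'$ lies within $\delta_2$ of $g$. Consequently
$$\langle f_1,u_i\rangle\ge\rho_0-2\delta_2,\qquad R(f_1)\le\zeta^2(1-\rho_0+3\delta_2)\le1-\rho_0-4\lambda+3\delta_2.$$
Since $\sigma$ is not exceptional, there is also $f_0\in\mathcal E$ with $\langle f_0,u_i\rangle\ge\rho_0+\delta_1$ on $\sigma$. By convexity, $f=(1-\lambda)f_1+\lambda f_0$ belongs to $\mathcal E$ and satisfies
$$\langle f,u_i\rangle\ge\rho_0+2\delta_2\ge\rho+\eta,\qquad R(f)\le1-\rho_0-3\lambda+3\delta_2\le1-\rho-\eta.\qquad∎$$

#### 6.2.6 Proof of Proposition 7

We first treat subcomplexes of bounded size.

**Lemma 12.** *For $N\geq1$ and $\eta\in(0,1]$ there is $N'$ such that the following holds w.h.p., for all $\rho$. Every nonempty subcomplex $K\subset\mathcal A_\eta(\rho)$ with at most $N$ vertices is contained, and null-homotopic, in a subcomplex of $\mathcal A_{\eta/2}(\rho)$ with at most $N'$ vertices.*

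**Proof.** Choose an anchor $f_\sigma$ for each nonempty $\sigma\in K$. Let $P$ be a geometric simplex with one vertex for each such $\sigma$, and extend $\sigma\mapsto f_\sigma$ affinely to a map $f:P\to\mathcal E$. Let $P_\sigma$ be the face spanned by the vertices $\sigma'\supseteq\sigma$. By convexity, $f(a)$ is an anchor of $\sigma$ for all $a\in P_\sigma$, and $R(f)\le1-\rho-\eta$ throughout $P$.

Choose a unit vector $e$ supported on the first $N+2^N$ coordinates, orthogonal to all the $f_\sigma$ and to the vectors $u_i$ of the vertices of $K$. By (1), $R(e)=o(1)$ uniformly. Put
$$g(a)=\Big(1-\frac\eta{10}\Big)\Big(f(a)+\sqrt{(\rho+\eta-\|f(a)\|^2)_+}\;e\Big).$$
The second factor has squared norm $\max(\|f(a)\|^2,\rho+\eta)\le1-R(f(a))$, and roughness $R(f(a))+o(1)$. For large $D$, we therefore have
$$g(a)\in\mathcal E,\qquad R(g(a))\le1-\rho-\eta/2,\qquad\|g(a)\|^2\ge\rho+0.8\eta.$$
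Moreover, $\langle g(a),u_i\rangle\ge\rho+0.9\eta$ if $a\in P_\sigma$ and $i\in\sigma$.

The map $g$ has a uniform modulus of continuity in barycentric coordinates. Subdivide $P$ barycentrically, a number of times depending only on $N$ and $\eta$, until $\|g(a)-g(b)\|\le\eta/10$ for adjacent vertices $a,b$.

Using Proposition 4(a), choose successively a sample vector $z_a$ for each vertex $a$ of the subdivision, so that $|\langle z_a-g(a),v\rangle|\le\eta/10$. Here $v$ ranges over the $u_i$ of $K$, all the $g(b)$, and the previously chosen $z_b$. For equal or adjacent $a,b$, this gives
$$\langle z_b,g(a)\rangle\ge\rho+0.6\eta,\qquad\text{and hence}\qquad\langle z_a,z_b\rangle\ge\rho+0.5\eta.$$
It also gives $\langle z_a,u_i\rangle\ge\rho+0.8\eta$ when $a\in P_\sigma$ and $i\in\sigma$.

Consider the abstract complex $\widehat K=P\cup\bigcup_{\sigma\in K}\sigma*P_\sigma$, where $*$ denotes the join and $P$ is subdivided. The assignment $a\mapsto z_a$ extends the inclusion of $K$ to a simplicial map $\widehat K\to\mathcal A_{\eta/2}(\rho)$. Indeed, the image of a simplex containing $a$ is anchored by $g(a)$.

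Finally, $\widehat K$ is contractible. It is built from $P$ by attaching $\sigma*P_\sigma$ along $\partial\sigma*P_\sigma$, in order of increasing dimension of $\sigma$, and both joins are contractible because $P_\sigma$ is. The image of $\widehat K$ is the required subcomplex. ∎

To prove the proposition, we may assume that $\mathcal A_\eta(\rho)$ has a vertex $o$. We extend the inclusion of the $p$-skeleton to the cone over it, sending the apex to $o$. The construction is by induction on $j=\dim\sigma$, and maps the cone over $\sigma$ into a subcomplex $K_\sigma\subset\mathcal A_{\eta/2^{j+1}}(\rho)$ of size bounded in terms of $j$ and $\eta$.

The boundary of this cone is already mapped into the union of $\sigma$, $o$ and the $K_{\sigma'}$ with $\sigma'\subsetneq\sigma$. That union is a subcomplex of $\mathcal A_{\eta/2^j}(\rho)$ of bounded size. Lemma 12 supplies $K_\sigma$ and the extension. ∎

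#### 6.2.7 Proof of Lemma 11

**Step 1: a tilted law.** Put $m=p+1$. Transform $X_1,\dots,X_m$ into $Z_0,\dots,Z_p$ by an orthogonal $m\times m$ matrix, with $Z_0=m^{-1/2}\sum_iX_i$. For parameters $s,q,\theta>0$, let $d(x)=(x^2-q)^2+s^2x^2$. Let $\mathbb Q$ be the law under which the $Z_{jk}$ are independent centred Gaussians with
$$L\operatorname{Var}Z_{0k}=\frac{x_k^2+4}{d(x_k)},\qquad L\operatorname{Var}Z_{jk}=\frac1{x_k^2+\theta^2}\quad(j\ge1).$$
The channels are exchangeable under $\mathbb Q$. Residue calculus gives
$$\frac1\pi\int_0^\infty\frac{dx}{d(x)}=\frac1{2sq},\qquad\frac1\pi\int_0^\infty\frac{x^2\,dx}{d(x)}=\frac1{2s},\qquad\frac1\pi\int_0^\infty\frac{dx}{(x^2+4)d(x)}=\frac{s+2}{4sq(q+2s+4)}.$$

For $a=0,1,2$, the variables $\langle Z_i,h^aZ_j\rangle$ have variance $O(1/L)$. By (3) they converge in probability to limits that are continuous in $(s,q,\theta)$, zero for $i\ne j$, and positive for $i=j$. In particular $\|Z_j\|^2\to1/(2\theta)$ for $j\ge1$, and $\langle Z_0,h^aZ_0\rangle\to e_a$, where
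$$e_0=\frac{q+4}{2sq},\qquad e_1=\frac{4e_0}{q+4},\qquad e_2=\frac{2(s+2)}{q+2s+4}\,e_1.$$
Put $E=e_0+p/(2\theta)$ and $y=\frac1m\sum_iu_i$. Each $\|X_i\|^2$ tends to $E/m$, so
$$\langle u_i,u_j\rangle\to\frac{e_0-1/(2\theta)}E\quad(i\ne j),\qquad\langle y,h^ay\rangle\to\frac{e_a}E.$$
A Gaussian coordinate whose variance is multiplied by $v$ contributes $\frac12(v-1-\log v)$ to the relative entropy. By (3), (4) and the integrals above,
$$\frac1L\mathrm{KL}(\mathbb Q\|\mathbb P)\to I:=\frac{q+4}{4s}+\frac s4-1+\frac{p\theta}4.$$

Consider the critical parameters
$$s=\frac2{m\rho},\qquad\theta=s+2,\qquad q=\frac{2\theta(1-\rho)}\rho.$$
They give $q+4=\frac{4(1+p\rho)}{m\rho^2}$, $e_0=\frac{1+p\rho}{\rho q}$, $\frac1{2\theta}=\frac{1-\rho}{\rho q}$ and $E=\frac m{\rho q}$. Therefore
$$\langle u_i,u_j\rangle\to\rho\ \ (i\neq j),\qquad|y|_h^2\to\rho^2,\qquad\|hy\|^2\to\rho^3,\qquad I=m-2+\frac1\rho<m.\tag{8}$$

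**Step 2: anchoring the faces.** If $p\ge1$, consider, for the face omitting $j$, the vector
$$f=(1-t^{3/2})\,h\big(y/\rho+t(y-u_j)\big).$$
We have $\langle y,h^a(y-u_i)\rangle\to0$ for all $i$. For $i\ne j$, $\langle h(y-u_j),u_i\rangle$ tends to $b=\lim|Z_1|_h^2/E>0$. We also have the identities $\|hv\|^2+R(hv)=|v|_h^2$ and $R(hv)=|v|_h^2-\|hv\|^2$. At the critical parameters, (8) thus gives, for $i\neq j$,
$$\langle f,u_i\rangle\to(1-t^{3/2})(\rho+tb),$$
$$\|f\|^2+R(f)\to(1-t^{3/2})^2\big(1+O(t^2)\big),\qquad R(f)\to(1-t^{3/2})^2\big(1-\rho+O(t^2)\big).$$
Fix a small $t>0$. For some $\eta>0$, the three limits are respectively above $\rho+2\eta$, below $1$, and below $1-\rho-2\eta$. These strict inequalities persist for nearby parameters. If $p=0$, take $\eta=1$.

Now increase $q$ slightly, adjusting $s$ to keep $e_0$ fixed. This lowers $e_1$. Then increase $\theta$ by a much smaller amount, which raises the pairwise correlations. We obtain parameters with $m-I>\max(0,2-1/\rho-\varepsilon/2)$, and some $\ell\in(0,\eta]$, for which the following event $\Omega$ has $\mathbb Q$-probability tending to one:

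- the $m$ channels form a simplex of $\mathcal V(\rho+\ell)$;
- its nonempty proper faces lie in $\mathcal A_\eta(\rho+\ell)$;
- $|y|_h\le\rho-2\ell$.

**Step 3: counting.** For a set $J$ of $j\le m$ channels, let $\Lambda_J$ be the density of the corresponding marginal of $\mathbb Q$ with respect to $\mathbb P$, and let $I_j=\mathbb E_{\mathbb Q}\log\Lambda_J$. Han's inequality (Han, 1978) states that the entropy per variable of $j$ exchangeable variables is non-increasing in $j$. Since $\mathbb P$ is a product law, it gives $I_j\le jI_m/m$.

Let $V_k$ be the covariance of $(\xi_{ik})_{i\in J}$ under $\mathbb Q$. Then $\operatorname{Var}_{\mathbb Q}\log\Lambda_J=\frac12\sum_k\|V_k-\mathrm{Id}\|_F^2=O(L)$, by (3). Fix $0<\varepsilon'<\min(\varepsilon/4,\,1-I/m)$. We may thus add to $\Omega$ the conditions
$$\Lambda_J\le D^{|J|I/m+\varepsilon'}\qquad\text{for all nonempty }J,$$
and still have $\mathbb Q(\Omega)\to1$.

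Return to the sample of $D$ independent channels. For each set $\sigma$ of $m$ channels, let $W_\sigma=\Lambda_\sigma\mathbf 1_\Omega(\sigma)$. Then $\mathbb EW_\sigma=\mathbb Q(\Omega)\to1$. If $J=\sigma\cap\sigma'$ has $j\ge1$ elements, conditioning on its channels gives
$$\mathbb E\,W_\sigma W_{\sigma'}\le\mathbb E\big[\Lambda_J^2\,\mathbf 1\{\Lambda_J\le D^{jI/m+\varepsilon'}\}\big]\le D^{jI/m+\varepsilon'}=o(D^j).$$
There are $O(D^{2m-j})$ such pairs, and disjoint sets are independent. By Chebyshev's inequality, $\sum_\sigma W_\sigma=(1+o(1))\binom Dm$ in probability.

If $\sigma$ satisfies $\Omega$ but is not maximal in $\mathcal V(\rho-\ell)$, some other channel has $\langle u_i,y\rangle\ge|y|_h+\ell$. By Lemma 9, this has probability at most $D^{-c}$ given the channels of $\sigma$. Such sets therefore carry total weight $o(D^m)$ w.h.p. Since each weight is at most $D^{I+\varepsilon'}$, w.h.p. at least
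$$D^{m-I-\varepsilon'-o(1)}\ge D^{2-1/\rho-\varepsilon}$$
sets satisfy $\Omega$ and are maximal. They have the three required properties. ∎

## References

- A. de Acosta. Small deviations in the functional central limit theorem with applications to functional laws of the iterated logarithm. *Ann. Probab.* 11, 1983.
- O. Bobrowski, M. Kahle and P. Skraba. Maximally persistent cycles in random geometric complexes. *Ann. Appl. Probab.* 27, 2017.
- O. Bobrowski and P. Skraba. A universal law of large numbers for extreme cycles in random Čech complexes. arXiv:2609.19474, 2026.
- F. Chazal, C. Levrard and M. Royer. Topological Analysis for Detecting Anomalies (TADA) in time series. arXiv:2406.06168, 2024.
- P. Ernst, L. Shepp and A. Wyner. Yule's "nonsense correlation" solved! *Ann. Statist.* 45, 2017.
- C. Even-Zohar, M. Farber and L. Mead. Ample simplicial complexes. *Eur. J. Math.* 8, 2022.
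- *Exact laws of Yule's nonsense correlation for two and three random walks.* arXiv:2612.27038, 2026.
- V. Goodman. Characteristics of normal samples. *Ann. Probab.* 16, 1988.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36, 1978.
- Y. Hiraoka, Y. Imoto, S. Kanazawa and E. Liu. Curse of dimensionality on persistence diagrams. arXiv:2404.18194, 2024.
- M. Kahle. Topology of random clique complexes. *Discrete Math.* 309, 2009.
- M. Kahle. Sharp vanishing thresholds for cohomology of random flag complexes. *Ann. of Math.* 179, 2014.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
- N. Linial and R. Meshulam. Homological connectivity of random 2-complexes. *Combinatorica* 26, 2006.
- A. Onatski and C. Wang. Spurious factor analysis. *Econometrica* 89, 2021.
- H. Pal, T. H. Seligman and J. V. Escobar. Correlation networks from random walk time series. arXiv:1805.11812, 2018.
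- P. C. B. Phillips. Understanding spurious regressions in econometrics. *J. Econometrics* 33, 1986.
- G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? *J. Roy. Statist. Soc.* 89, 1926.
- L. Zhu and Z. Xie. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614, 2026.
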